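# A Short Proof of Global Convergence for an Augmented Lagrangian Method for Quasi-Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We simplify the proof of the global convergence theorem of Bueno, Haeser, Lara and Rojas for their Augmented Lagrangian method for quasi-equilibrium problems (QEPs). The theorem assumes continuously differentiable data and subproblems solved to approximate stationarity with vanishing tolerances. It states that every limit point is an Approximate Karush-Kuhn-Tucker (AKKT) point of a feasibility QEP, and that every feasible limit point is an AKKT point of the original QEP. We obtain both statements from one chain of vector inequalities, without distinguishing active from inactive constraints. The KKT conclusions under the weak cone continuity property then follow as usual.

**Keywords:** Augmented Lagrangian methods; Quasi-equilibrium problems; Approximate-KKT conditions; Global convergence.

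## 1 Introduction

Let $f$, $g$ and $h$ be continuously differentiable maps from $\mathbb{R}^n\times\mathbb{R}^n$ to $\mathbb{R}$, $\mathbb{R}^m$ and $\mathbb{R}^l$, respectively, with $f(x,x)=0$. For $K(x)=\{y: g(x,y)\le 0,\ h(x,y)\le 0\}$, the quasi-equilibrium problem is to

$$\text{find } x\in K(x) \text{ such that } f(x,y)\ge 0,\ \forall\, y\in K(x). \tag{QEP}$$

A point $x$ is feasible if $x\in K(x)$. No convexity or monotonicity is assumed.

Bueno, Haeser, Lara and Rojas [7] proposed an Augmented Lagrangian method for (QEP) that penalizes $g$ and keeps $h$ in the subproblems. It descends from safeguarded methods for optimization [1, 5], quasi-variational inequalities [8, 10] and generalized Nash games [9]. Their main result is a global convergence theorem in two parts:

- **Feasibility** [7, Theorem 4.1]. Every limit point is an AKKT point of an auxiliary QEP that measures the violation of $g$.
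- **Optimality** [7, Theorem 4.7]. Every feasible limit point is an AKKT point of (QEP).

In each part, AKKT improves to KKT when the corresponding constraints have the weak cone continuity property [7, Corollaries 4.1 and 4.2].

The two parts have separate proofs in [7]. Each treats bounded and unbounded penalty parameters separately, and each sorts the penalized constraints by their sign at the limit point. The recent optimization analysis in [4], which follows [5], has a similar structure. It has a feasibility theorem and a lemma on the multipliers of inactive constraints, each with two cases for the penalty parameter. An optimality theorem then treats active and inactive constraints in turn (see [4, Theorem 3.6, Lemma 3.2 and Theorem 3.8]).

In this paper, we prove both parts by a single argument. For $u\ge0$ and $\rho>0$, the multiplier update $\lambda=(u+\rho g)_+$ satisfies

$$\max\{g,-\lambda\}\ \le\ g_+\ \le\ \frac{\lambda}{\rho}\ \le\ \max\{g,-\lambda\}+\frac{u}{\rho}. \tag{1.1}$$

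So the complementarity residual, the constraint violation and the scaled multiplier agree up to $u/\rho$. Optimality depends on the first of these vectors and feasibility on the third, so one limit settles both.

The closest earlier argument known to us is the complexity analysis of Birgin and Martínez [6] for optimization with box-constrained subproblems. Their Theorem 3.5 is a finite-tolerance alternative between a KKT point and an infeasible stationary point. Its proof, like ours, uses the failure of the former to force the penalty parameter to grow. The comparison of $\lambda/\rho$ with $g_+$ appears in the proof of their Lemma 3.4, and dividing the stationarity condition by $\rho$ is classical. Our addition is to place the complementarity residual at both ends of (1.1), which removes the separate analysis of complementarity.

Section 2 fixes the notation, and Section 3 recalls the AKKT condition and its relation to KKT. Section 4 states the method and proves the theorem. No proof relies on a cited result.

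## 2 Preliminaries

Maxima and inequalities between vectors are componentwise, and $a_+=\max\{a,0\}$. We write $\nabla_y\varphi$ for the transposed Jacobian of a bifunction $\varphi$ in its second argument. Given points $x^k$, we abbreviate

$$\varphi^k=\varphi(x^k,x^k),\qquad \nabla\varphi^k=\nabla_y\varphi(x^k,x^k),$$

and we define $\varphi^*$ and $\nabla\varphi^*$ likewise at a point $x^*$.

The auxiliary problem QEP$(\Psi,K_h)$ is obtained from (QEP) by replacing $f$ and $K$ with

$$\Psi(x,y)=\tfrac12\|g(x,y)_+\|^2-\tfrac12\|g(x,x)_+\|^2,\qquad K_h(x)=\{y: h(x,y)\le0\}.$$

Since $t\mapsto\frac12(t_+)^2$ has derivative $t_+$, the bifunction $\Psi$ is continuously differentiable, and

$$\nabla_y\Psi(x,x)=\nabla_y g(x,x)\,g(x,x)_+. \tag{2.1}$$

To cover both problems, we state the definitions for a QEP with bifunction $\phi$ and constraints $c(x,y)\le0$, both continuously differentiable. We will take $\phi=f$ and $c=(g,h)$, or $\phi=\Psi$ and $c=h$.

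**Definition 2.1.** *Given $\epsilon\ge0$, a pair $(x,\nu)$ with $\nu\ge0$ is an $\epsilon$-inexact KKT-QEP pair if*

$$\|\nabla_y\phi(x,x)+\nabla_y c(x,x)\nu\|\le\epsilon\quad\text{and}\quad |\max\{c_i(x,x),-\nu_i\}|\le\epsilon\ \text{ for all } i.$$

*If this holds with $\epsilon=0$, then $x$ is a KKT-QEP point.*

## 3 The Approximate-KKT Condition and Weak Cone Continuity for QEPs

The following notions were introduced in [7] as counterparts of those in [2] and [3].

**Definition 3.1 (AKKT-QEP).** *A point $x^*$ satisfies AKKT-QEP if there are sequences $x^k\to x^*$ and $\nu^k\ge0$ such that*

$$\nabla\phi^k+\nabla c^k\nu^k\to0\quad\text{and}\quad\max\{c^k,-\nu^k\}\to0. \tag{3.1}$$

The definition in [7] also asks that $x^*$ be feasible. This follows from (3.1), because $c^k\le\max\{c^k,-\nu^k\}$.

**Definition 3.2 (WCCP-QEP).** *For a feasible $x^*$, let $A=\{i:c_i^*=0\}$ and*

$$C(x)=\Big\{\sum_{i\in A}\nu_i\nabla_y c_i(x,x):\ \nu_i\ge0\Big\}.$$

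*The weak cone continuity property (WCCP-QEP) holds for $c$ at $x^*$ if $x^k\to x^*$, $w^k\in C(x^k)$ and $w^k\to w$ imply $w\in C(x^*)$.*

The next implication is needed only to pass from AKKT to KKT. Its proof is the one in [7, Theorem 3.3], included for completeness.

**Proposition 3.1.** *An AKKT-QEP point at which WCCP-QEP holds is a KKT-QEP point.*

*Proof.* For $i\notin A$ we have $c_i^k\to c_i^*<0$, so (3.1) forces $\nu_i^k\to0$. Hence the vectors $\sum_{i\in A}\nu_i^k\nabla c_i^k\in C(x^k)$ converge to $-\nabla\phi^*$. Therefore $-\nabla\phi^*\in C(x^*)$, which is the KKT-QEP condition at the feasible point $x^*$. $\square$

## 4 The Augmented Lagrangian Method

For $u\in\mathbb{R}^m_+$ and $\rho>0$, let QEP$(u,\rho)$ be the problem with constraints $h(x,y)\le0$ and bifunction

$$L(x,y;u,\rho)=f(x,y)+\frac\rho2\Big\|\Big(g(x,y)+\frac u\rho\Big)_+\Big\|^2-\frac\rho2\Big\|\Big(g(x,x)+\frac u\rho\Big)_+\Big\|^2.$$

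The method below is Algorithm 1 of [7], with its stopping test made optional.

**Algorithm 1 (AL-QEP)**

**Step 0.** Fix $u^{\max}\in\mathbb{R}^m_+$, $\tau\in(0,1)$, $\gamma>1$, $\epsilon>0$ and nonnegative tolerances $\epsilon_k\to0$. Take any $(x^0,\lambda^0,\mu^0)$, $u^1\in[0,u^{\max}]$ and $\rho^1\ge1$. Put $v^0=\max\{g^0,-\lambda^0\}$ and $k=1$.

**Step 1** (optional). Stop if $(x^{k-1},(\lambda^{k-1},\mu^{k-1}))$ is an $\epsilon$-inexact KKT-QEP pair of (QEP).

**Step 2.** Find an $\epsilon_k$-inexact KKT-QEP pair $(x^k,\mu^k)$ of QEP$(u^k,\rho^k)$.

**Step 3.** Put $\lambda^k=(u^k+\rho^kg^k)_+$ and $v^k=\max\{g^k,-\lambda^k\}$.

**Step 4.** Put $\rho^{k+1}=\rho^k$ if $\|v^k\|\le\tau\|v^{k-1}\|$, and $\rho^{k+1}=\gamma\rho^k$ otherwise.

**Step 5.** Take any $u^{k+1}\in[0,u^{\max}]$, increase $k$ by one and return to Step 1.

As in [7], we assume that Step 2 can be carried out, and we study infinite runs. Since $\nabla_yL(x^k,x^k;u^k,\rho^k)=\nabla f^k+\nabla g^k\lambda^k$, Step 2 gives $\mu^k\ge0$ and

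$$\delta^k:=\nabla f^k+\nabla g^k\lambda^k+\nabla h^k\mu^k\to0,\qquad r^k:=\max\{h^k,-\mu^k\}\to0. \tag{4.1}$$

**Theorem 4.1.** *Let $\{x^k\}$ be generated by Algorithm 1, and let $x^k\to x^*$ along an infinite index set $N$. Then one of the following holds:*

(a) *$x^*$ satisfies AKKT-QEP for (QEP), with the sequences $x^k$ and $(\lambda^k,\mu^k)$, $k\in N$;*

(b) *$x^*$ is infeasible for (QEP) and satisfies AKKT-QEP for QEP$(\Psi,K_h)$, with the sequences $x^k$ and $\mu^k/\rho^k$, $k\in N$.*

*Proof.* All limits are taken along $N$. Suppose that (a) fails. By (4.1), this means that $v^k\not\to0$. The test in Step 4 then fails infinitely often, since otherwise the whole sequence $\|v^k\|$ would eventually decay geometrically. Hence $\rho^k\to\infty$ and $u^k/\rho^k\to0$. Now

$$v^k\ \le\ g^k_+\ \le\ \frac{\lambda^k}{\rho^k}\ =\ \max\Big\{g^k+\frac{u^k}{\rho^k},\,-\lambda^k\Big\}\ \le\ v^k+\frac{u^k}{\rho^k}. \tag{4.2}$$

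The inequalities hold because $\lambda^k,u^k\ge0$. The equality is the identity $z_+=\max\{z,-\rho^k z_+\}$ at $z=g^k+u^k/\rho^k$; in each component, both sides equal $z_i$ if $z_i\ge0$ and $0$ otherwise.

By (4.2), both $v^k$ and $\lambda^k/\rho^k$ converge to $\lim g_+^k=g_+^*$. Since $v^k\not\to0$, we have $g_+^*\neq0$, so $x^*$ is infeasible. Since $\nabla f^k$ and $\nabla g^k$ converge, (2.1) and (4.1) give

$$\nabla\Psi^k+\nabla h^k\frac{\mu^k}{\rho^k}=\frac{\delta^k-\nabla f^k}{\rho^k}+\nabla g^k\Big(g^k_+-\frac{\lambda^k}{\rho^k}\Big)\to0.$$

Finally, $\rho^k\ge1$ and $\mu^k\ge0$ yield $r^k\le\max\{h^k,-\mu^k/\rho^k\}\le r^k_+$, so the middle term tends to zero. Thus (b) holds. $\square$

The feasibility and optimality statements of [7] can now be read off.

**Corollary 4.1.** *Every limit point $x^*$ of a sequence generated by Algorithm 1 satisfies AKKT-QEP for QEP$(\Psi,K_h)$. If WCCP-QEP holds for $h$ at $x^*$, then $x^*$ is a KKT-QEP point of that problem.*

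*Proof.* In case (b), the first claim is already proved. In case (a), $x^*$ is feasible, so $h^*\le0$ and $\nabla\Psi^*=0$ by (2.1). The constant sequence $x^*$ with zero multipliers then satisfies (3.1). The second claim follows from Proposition 3.1. $\square$

**Corollary 4.2.** *Every feasible limit point $x^*$ of a sequence generated by Algorithm 1 satisfies AKKT-QEP for (QEP). If WCCP-QEP holds for $(g,h)$ at $x^*$, then $x^*$ is a KKT-QEP point of (QEP).*

*Proof.* Feasibility excludes (b), so (a) holds. The second claim follows from Proposition 3.1. $\square$

The remaining remarks concern variants of the method and are not used above.

**Remark 4.1.** It is noted in [7] that the feasibility result survives if $\delta^k$ is merely bounded, with $r^k\to0$ as before. Our proof covers this version. Feasible limit points are handled as in Corollary 4.1. At an infeasible one, $h^*\le0$ forces $g_+^*\ne0$, and $v^k\ge g^k$ gives $v^k\not\to0$ along $N$. From there on, the proof of Theorem 4.1 uses $\delta^k$ only through $\delta^k/\rho^k\to0$.

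**Remark 4.2.** In case (a), the test in Step 1 is eventually satisfied. So if that test is used with $\epsilon>0$, an infinite run can have only limit points of type (b). We made the test optional so that Corollary 4.2 is not vacuous.

**Remark 4.3.** For inequality constraints, the methods in [4, 6] monitor $w^k=\max\{g^k,-u^k/\rho^k\}$ instead of $v^k$. The same proof works if Step 4 is changed in this way, because $\|v^k\|\le\|w^k\|$. Indeed, $\lambda_i^k=0$ implies $v_i^k=0$, while $\lambda_i^k>0$ implies $|w_i^k|=|g_i^k|\ge|v_i^k|$. Hence $v^k\not\to0$ still forces $\rho^k\to\infty$.

## 5 Conclusion

We proved the feasibility and optimality parts of the convergence theorem of [7] together, under the original assumptions. If the iterates and their multipliers do not certify that a limit point is AKKT, the penalty parameter diverges. The chain (4.2) then shows both that the point is infeasible and that it is AKKT for the feasibility problem. The penalty rule is invoked once, and active constraints appear only in the standard passage from AKKT to KKT.
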